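# Finite Sample Soundness and Completeness of Causal Discovery with Possibly Misspecified Tiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The tiered PC (tPC) algorithm is sound and complete if it is given a conditional independence oracle and correct tiers. We remove both conditions for Gaussian data whose relevant partial correlations are at least $\lambda$ in absolute value. We propose an algorithm that uses uncertain tiers only to choose its tests, and prove that it is sound and complete with high probability from an explicit sample size onwards. Consider $p$ variables with at most $d$ parents each, tiers of size at most $w$, and $k\le d$ variables in a wrong tier. Then of order $d+\lambda^{-2}\{\log p+\min(w,d)+k\log(ed/k)\}$ observations suffice. For every tiered ordering, and $\lambda$ at most a constant times $d^{-2}$, no method can do better. The algorithm need not know $k$, and it needs fewer observations when the true graph has only small cliques of undirected edges. We also show that tPC can lose a factor of order $d$ even when the complete causal order is known.

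## 1 Introduction

In cohort and registry studies, variables can often be grouped into tiers such that later tiers do not cause earlier ones. Part of this ordering follows from the study design. The rest is supplied by experts and may contain mistakes. One would like to know how many observations such knowledge saves, and how much of the saving survives the mistakes.

Bang, Witte, Foraita and Didelez [4] study the tPC algorithm, which never conditions on later tiers. Their Proposition 1 states that tPC is sound and complete under faithfulness, given correct tiers and a conditional independence oracle. They support its finite sample benefits by examples and simulations.

Here we prove soundness and completeness for finite Gaussian samples and an arbitrary, possibly wrong, tiered ordering (Proposition 2). We then show that, for small $\lambda$, the minimax sample size for error probability $\delta$ is of order

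$$
\frac{\log(p/\delta)+\min(w,d)+k\log(ed/k)}{\lambda^2}, \tag{1}
$$

and that our algorithm attains it (Proposition 4).

The standard analysis of the PC algorithm [13] requires of order $q\lambda^{-2}\log p$ observations, where $q$ is the maximum degree. Shojaie and Chen [19] treat high-dimensional estimation with a correct partial ordering. Optimal sample sizes are known for polytrees and polyforests [11, 24] and for models with equal error variances [10]. Franquesa Monés, Zhang and Uhler [8] relate the number of oracle tests to the largest undirected clique, and leave finite sample behaviour open. Unreliable advice has been used to choose interventions [5] and to order independence tests [12], and wrong tiers have been examined by simulation [2]. None of these works determines how the optimal sample size depends on the tiers or on their errors.

Several of our tools are borrowed. Eliminating nodes by tests within their Markov blankets is the idea of the MARVEL algorithm [17], and the nodes we eliminate are those of Dor and Tarsi [6]. We verify blankets in a similar way to [16], and we group wrong sets by the number of variables they miss, as in [14, 23]. The main new steps are a bound on the tests needed to expose a node that must not be eliminated (Lemma 3), and a family of distributions showing that the resulting sample size is necessary (Lemma 5).

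Section 2 fixes the concepts. Section 3 presents the algorithm and its properties, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Basic Concepts

### 2.1 Graphs

Let $\mathcal D$ be a directed acyclic graph (DAG) on a set $V$ of $p\ge2$ nodes, each with at most $d\ge 1$ parents. The number of children is unrestricted. The distribution of $X_V$ is Markov with respect to $\mathcal D$. We write $y\perp\!\!\!\perp U\mid S$ for conditional independence of the corresponding variables, and $\mathcal D[W]$ for an induced subgraph.

The *family* of a node consists of the node and its parents. The *Markov blanket* $\mathrm{mb}(y)$ consists of the nodes adjacent to $y$ and the other parents of its children. A Markov equivalence class is represented by its completed partially directed acyclic graph (CPDAG). We use three standard facts.

- **(G1)** Two DAGs are Markov equivalent if and only if they share skeleton and v-structures [22].
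- **(G2)** Call the connected components of the undirected part of a CPDAG its *chain components*. All edges inside a chain component are undirected, and all its nodes have the same parents in the CPDAG. The CPDAG of a DAG without v-structures is undirected [1].
- **(G3)** The Markov property passes to the marginal on a set closed under taking parents. It implies $y\perp\!\!\!\perp U\mid S$ if $\mathrm{mb}(y)\subseteq S$. It also implies this if $\mathrm{pa}(y)\subseteq S$ and $S\cup U$ contains no descendant of $y$.

### 2.2 Constraint-based causal discovery

The *oracle version* of an algorithm is told whether each queried independence holds. The *sample version* receives $n$ independent observations, here from a Gaussian distribution with nonsingular covariance matrix. Write $\rho(a,b\mid S)$ for a partial correlation, and let

$$
L(y;U\mid S)=\log\frac{\operatorname{var}(X_y\mid X_S)}{\operatorname{var}(X_y\mid X_{S\cup U})}.
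$$

For $U=\{u_1,\dots,u_m\}$ we have the chain rule

$$
L(y;U\mid S)=-\sum_{i=1}^m\log\{1-\rho(y,u_i\mid S\cup\{u_1,\dots,u_{i-1}\})^2\}. \tag{2}
$$

Let $\widehat L$ be the corresponding log ratio of residual sums of squares, from regressions with an intercept. Given $\lambda\in(0,1)$, our test is

$$
\text{accept } y\perp\!\!\!\perp U\mid S \quad\text{if and only if}\quad \widehat L(y;U\mid S)\le |U|\lambda^2/8. \tag{3}
$$

### 2.3 Tiered background knowledge

A *tiered ordering* is a map $\tau:V\to\mathbb R$, and its level sets are the tiers. A DAG *encodes* $\tau$ if $a\to b$ implies $\tau(a)\le\tau(b)$. If $\mathcal D$ encodes $\tau$, the equivalent DAGs that also do so are represented by the *tiered MPDAG*, in which exactly their common orientations are directed [3, 15].

We work with two orderings. The *certain* ordering $\sigma$, given for instance by the waves of a study, is encoded by $\mathcal D$. It may consist of a single tier. The *presumed* ordering $\tau$ is arbitrary, and $w$ denotes the size of its largest tier. The setting of [4] is $\sigma=\tau$.

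**Example 1.** Let $\mathcal D$ be $a\to c\to b$, and let $\tau(a)=\tau(b)<\tau(c)$. Given $\tau$, tPC never tests $a\perp\!\!\!\perp b\mid c$. Even its oracle version keeps the false edge $a-b$ and outputs $b\to c$. ∘

**Definition 1 (Target graph).** For $k\ge0$, consider the DAGs that are equivalent to $\mathcal D$, encode $\sigma$, and encode some ordering differing from $\tau$ on at most $k$ nodes. The graph $\mathcal G_k$ has their common skeleton, with exactly their common orientations directed. If there are no such DAGs, $\mathcal G_k$ is a report of this fact.

Returning $\mathcal G_k$ is what it means to be sound and complete when up to $k$ nodes may be in a wrong tier. If $\sigma=\tau$, then $\mathcal G_0$ is the tiered MPDAG.

**Definition 2 (Critical triple).** A triple $(a,b,S)$ with $S\subseteq V\setminus\{a,b\}$ is *critical* if

1. $|S|\le2d$ and $\sigma(v)\le\max\{\sigma(a),\sigma(b)\}$ for all $v\in S$, and
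2. $a$ and $b$ are adjacent in $\mathcal D$ or have a common child in $S$.

A Gaussian distribution has *margin* $\lambda$ if $|\rho(a,b\mid S)|\ge\lambda$ for all critical triples.

Critical triples are d-connected. Requiring dependence on them is therefore weaker than faithfulness, and is a part of adjacency and orientation faithfulness [18]. Likewise, margin $\lambda$ is weaker than $\lambda$-strong faithfulness [13, 25], which bounds the partial correlations of all d-connected triples.

We next measure how useful $\tau$ is. A *correction* of $\tau$ is any ordering $\tau^*$ encoded by $\mathcal D$, and the nodes with $\tau^*(v)\neq\tau(v)$ are *misplaced*. Let

- $k(\tau^*)$ be the largest number of misplaced nodes in one family of $\mathcal D$;
- $s(\tau^*)$ be the size of the largest clique of undirected edges in the tiered MPDAG of $\mathcal D$ and $\tau^*$;
- $s_0$ be the size of the largest such clique in the CPDAG of $\mathcal D$.

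A single node counts as a clique. Put $h(r,m)=\log\sum_{i\le r}\binom mi$. Then $h(r,m)\le m\log 2$, and $h(r,m)\le r\log(em/r)$ for $1\le r\le m$.

**Definition 3 (Residual complexity).** With $\bar w=\min(w,d+1)$,

$$
\kappa=\min\Big\{h(s_0,d+1),\ \min_{\tau^*}\big[h(s(\tau^*),\bar w)+h(k(\tau^*),d+1)\big]\Big\},
$$

where the inner minimum runs over all corrections.

## 3 The tEL algorithm

The tiered elimination (tEL) algorithm repeatedly removes nodes that are sinks in some equivalent DAG. It recognises such a node by finding no independence in its Markov blanket. The presumed ordering determines where it looks.

For $K\subseteq V$ and $t\in\mathbb R$, let $K_{>t}$ and $K_{=t}$ be the nodes of $K$ with $\tau(v)>t$ and $\tau(v)=t$. The *cost* of $R\subseteq K$ is the minimum of

$$
\log\binom{|K_{=t}|}{|Q|}+\log\binom{|K|}{|M|}
$$

over all representations $R=(K_{>t}\cup Q)\,\triangle\, M$ with $Q\subseteq K_{=t}$ and $M\subseteq K$. Here $\triangle$ is the symmetric difference. Thus a set is cheap if $\tau$ suggests that it comes last within $K$.

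#### The tEL algorithm

The input is $\sigma$, $\tau$, $d$ and a *budget* $\beta\geq0$. Start with $W=V$ and no edges. Repeat phases (I)–(III) until $W$ is empty, writing $W^+$ for the nodes of $W$ on which $\sigma$ is largest.

**(I) Blankets.** Let $y\in W^+$. A set $S\subseteq W\setminus\{y\}$ with $|S|\le d$ *screens* $y$ if $y\perp\!\!\!\perp U\mid S$ is accepted for every $U\subseteq W\setminus(S\cup\{y\})$ with $1\le|U|\le d+1$. If there is a unique screening set $S$ of smallest size, call $y$ a *candidate* and put $K(y)=S\cup\{y\}$.

**(II) Checks.** For a candidate $y$ with $K=K(y)$, test
$$a\perp\!\!\!\perp b\mid K\setminus(R\cup\{a,b\})$$
for all $R\subseteq K\setminus\{y\}$ of cost at most $\beta$ and all distinct $a,b\in K\setminus R$ with $a\in W^+$. Let $T$ be the set of candidates for which none of these independencies is accepted.

**(III) Elimination.** For $y\in T$, draw edges from $K(y)\setminus T$ into $y$. Join $y,y'\in T$ if $K(y)=K(y')$, directing the edge from the smaller to the larger node in a fixed numbering. Delete $T$ from $W$. If $T$ is empty, go to (IV).

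**(IV) Orientation.** Output the CPDAG of the constructed graph. For any requested $k$, also output the graph that Definition 1 assigns to this equivalence class.

In phase (IV), one can run through the $p^{O(k)}$ ways of moving at most $k$ nodes in the ordering. Meek's procedure [15] decides for each whether it is consistent with the CPDAG and $\sigma$, and finds all implied orientations. The orientations common to all consistent cases are kept. The algorithm performs $p^{2d+O(1)}$ tests.

**Example 2.** Let $\mathcal D$ be complete on $d+1$ nodes, except for one missing edge between consecutive nodes $a$ and $b$. To find the only independence, one must leave exactly the set $R$ of later nodes out of the conditioning set. Without background knowledge there are $2^{d-1}$ possibilities. If $\tau$ is the causal order, $R$ has cost zero. If $k$ nodes are misplaced, it has cost at most $h(k,d+1)$. ∘

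### 3.1 Soundness and completeness

The first result does not require Gaussian data.

**Proposition 1.** *Suppose that $a$ and $b$ are dependent given $S$ for every critical triple $(a,b,S)$. For any $\tau$ and any $\beta\ge\kappa$, the oracle version of tEL returns the CPDAG of $\mathcal D$, and returns $\mathcal G_k$ for every $k$.*

For $\sigma=\tau$ and $k=0$, this is the conclusion of Proposition 1 of [4] under a weaker faithfulness condition. Our main result removes the oracle.

**Proposition 2.** *Let $X_V$ be Gaussian with margin $\lambda$, let $\tau$ be arbitrary, and let $\delta\in(0,1)$. Run tEL with the test (3) and budget $\beta=n\lambda^2/32$. If*

$$
n\ \ge\ \max\Big\{4d+4,\ \frac{32\,\kappa}{\lambda^2},\ \frac{64\log(4p^4/\delta)}{\lambda^2}\Big\},
$$

*then with probability at least $1-\delta$ it returns the CPDAG of $\mathcal D$, and returns $\mathcal G_k$ for every $k$.*

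The proofs are in Appendices B.1 and B.2. The algorithm is not told $\kappa$, so one run has all of the following guarantees.

- **Correct tiers.** Here $\kappa\le s\log(e\bar w/s)$ with $s=s(\tau)$. If $s$ is bounded, as when the tiered MPDAG is fully directed, then of order $d+\lambda^{-2}\log(p/\delta)$ observations suffice.
- **Partly wrong tiers.** Misplaced nodes are counted only within families. Many nodes may be misplaced in total, provided that each family contains few of them.
- **Arbitrary tiers.** We always have $\kappa\le h(s_0,d+1)$, a bound that does not involve $\tau$.

### 3.2 Order independence

Some properties hold even when tests fail.

**Proposition 3.** *For any test outcomes, phases (I)–(III) construct a DAG that encodes $\sigma$. Its equivalence class, and hence the output of tEL, does not depend on the numbering of the nodes.*

The proof is in Appendix B.3. In particular, the output has no conflicting edges or ambiguous triples, both of which can occur with tPC.

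### 3.3 Optimal sample size

Fix $\sigma,\tau,d,k$ and $\lambda$. Consider all DAGs with at most $d$ parents per node that encode $\sigma$ and have a correction with at most $k$ misplaced nodes in total. Equip them with all Gaussian Markov distributions of margin $\lambda$. Let $n^*$ be the smallest sample size at which some method returns $\mathcal G_k$ with probability at least $1-\delta$ throughout this class. We read $k\log(ed/k)$ as zero for $k=0$.

**Proposition 4.** *There are absolute constants $c,C>0$ with the following property. Let $p\ge4$, $1\le d<p$, $0\le k\le d$, $\delta\le1/4$ and $\lambda\le c/d^2$. Let $\tau$ be any tiered ordering. Suppose that $\sigma$ has a single tier, or that $\sigma=\tau$ and $k=0$. Then $n^*$ lies between $c$ and $C$ times (1). The lower bound holds already for $\lambda$-strongly faithful distributions.*

The proof is in Appendix B.4. In the worst case and up to constants, correct tiers of size $\log p$ are thus as good as the complete order. A single tier of size $d$ is as bad as having no background knowledge.

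### 3.4 Comparison with the tPC algorithm

Consider tPC with the skeleton phase of [4, Algorithm 2]. In round $l=0,1,\dots$ it tests each remaining edge $a-b$ given all sets of $l$ current neighbours of $a$ that are not later than $a$, and likewise for $b$. We use Fisher's test, which accepts independence if

$$
\Phi(a,b\mid S)=\sqrt{n-|S|-3}\;|\operatorname{artanh}\widehat\rho(a,b\mid S)|
$$

is at most a common critical value.

**Proposition 5.** *There is an absolute constant $C$ with the following property. Let $d\ge3$ and $p\ge Cd^3$, and let $\sigma=\tau$ be a total order. For all sufficiently small $\lambda$, the class of Section 3.3 with $k=0$ contains a distribution on which tPC returns a wrong skeleton with probability greater than $1/2$ at*

$$
n=\Big\lfloor\frac{(d-1)\log(p-d-1)}{64\lambda^2}\Big\rfloor .
$$

*This holds even if the critical value is chosen after seeing the data.*

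The proof is in Appendix B.5. On the same distribution, tEL needs only of order $\lambda^{-2}\log p$ observations.

## 4 Discussion

Tiers save observations because they reduce the number of tests in which a true dependence can be missed. Used in this way they need not be correct, and (1) gives the price of their errors up to constants.

Some questions remain open. The lower bound is proved for $\lambda\le c/d^2$. If the tiers are correct and undirected cliques have size at most $s\le\bar w$, the proof of Proposition 4 gives a lower bound of order $\lambda^{-2}(s+\log p)$. Our upper bound has $s\log(e\bar w/s)$ in place of $s$, and we do not know whether this logarithm is needed.

The algorithm requires bounds $d$ and $\lambda$, and phase (I) is expensive unless $d$ is small. We have not studied it by simulation. We assume causal sufficiency, and the margin condition can be restrictive, as strong faithfulness is [21].

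# Appendix

## A Auxiliary results

### A.1 Free nodes

Following [6], call a node $y$ of a DAG *free* if

- **(F1)** $y$ is not one of the two parents in any v-structure, and
- **(F2)** any two non-adjacent nodes of $\mathrm{adj}(y)$ are both parents of $y$.

Sinks are free. In this subsection, $K(y)=\{y\}\cup\mathrm{mb}(y)$.

**Lemma 1.** *Let $y$ be free in a DAG $G$ with at most $d$ parents per node.*

*(a) $\mathrm{mb}(y)=\mathrm{adj}(y)$, and this set has at most $d$ elements.*

*(b) Adding $y$ as a sink with parents $\mathrm{adj}(y)$ to any DAG equivalent to $G-y$ gives a DAG equivalent to $G$. If a distribution is Markov with respect to $G$, its marginal without $y$ is Markov with respect to $G-y$.*

*(c) The node $y$ is free in every induced subgraph containing it. Another free node $y'$ is adjacent to $y$ if and only if $K(y)=K(y')$.*

*Proof.* (a) The equality is (F1). The size bound is clear if $y$ is a sink. Otherwise, let $c$ be the last child of $y$ in a topological order. By (F2), all other nodes of $K(y)$ are adjacent to $c$. They precede $c$, so they are its parents.

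(b) The new graph is acyclic and has the skeleton of $G$. The v-structures not involving $y$ agree by assumption, and those involving $y$ agree by (F1) and (F2). Now use (G1). For the second claim, apply the first to $G-y$ itself and use (G3).

(c) Both conditions pass to induced subgraphs. If $K(y)=K(y')$, the nodes are adjacent by (a). Conversely, suppose that they are adjacent and $v\in K(y)\setminus K(y')$. Then (F2) gives a v-structure $v\to y\leftarrow y'$, contradicting (F1) for $y'$. The other inclusion is symmetric. ∎

Call $W\subseteq V$ *reachable* if it arises from $V$ by successively deleting nodes that are free in the current induced subgraph of $\mathcal D$. By Lemma 1(b), $X_W$ is then Markov with respect to $\mathcal D[W]$. Moreover, every DAG equivalent to $\mathcal D[W]$ extends to one equivalent to $\mathcal D$.

**Lemma 2.** *Suppose that all nodes of a set $N$ have the same parents outside $N$ in a DAG $G$. Replacing $G[N]$ by an equivalent DAG gives a DAG equivalent to $G$.*

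*Proof.* A new cycle would leave $N$ at some node $v$ and pass through outside nodes to a common parent of $N$. That node is a parent of $v$, so $G$ would contain a cycle.

Colliders outside $N$ keep their parents. For a collider in $N$, two non-adjacent parents lie either both in $N$ or both outside $N$. In each case the v-structures are unchanged. Now use (G1). ∎

**Lemma 3.** *Let $W$ be reachable, and let $y\in W$ not be free in $G=\mathcal D[W]$. Suppose that $K=K(y)$, formed in $G$, has at most $d+1$ elements. Then there are a set $R\subseteq K\setminus\{y\}$ of cost at most $\kappa$ and distinct $a,b\in K\setminus R$ such that $a$ is $y$ or a child of $y$, and*

$$a\perp\!\!\!\perp b\mid K\setminus(R\cup\{a,b\}).$$

*Proof.* **Finding the independence.** Fix a topological order of $G$, and list the children of $y$ from last to first as $c_1,\dots,c_q$. Put $K_i=K\setminus\{c_1,\dots,c_i\}$. Let $j\in\{0,\dots,q\}$ be maximal such that

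$$
\mathrm{pa}_G(c_i)=K_i\qquad\text{for all } 1\le i\le j, \tag{4}
$$

and let $R=\{c_1,\dots,c_j\}$.

Delete $R$ and all its descendants from $G$ to obtain $G'$. The remaining set is closed under taking parents. It contains $K_j$, because every node of $K_j$ is a parent of every node of $R$. Let $K'=\{y\}\cup\mathrm{mb}_{G'}(y)$, so that $K'\subseteq K_j$. There are three cases.

1. *$K'\ne K_j$.* Take $a=y$ and $b\in K_j\setminus K'$. The independence follows from (G3) in $G'$.
2. *$K'=K_j$ and $j<q$.* Take $a=c_{j+1}$. Every node of $K'$ is one of $c_{j+1},\dots,c_q$ or an ancestor of one of them. Hence all nodes of $K_{j+1}$ precede $a$. Also $\mathrm{pa}_G(a)\subseteq K_{j+1}$, and the inclusion is strict by maximality of $j$. Take $b\in K_{j+1}\setminus\mathrm{pa}_G(a)$ and apply (G3).
3. *$K'=K_j$ and $j=q$.* Then $K$ consists of $y$, its parents and its children. By (4), each child is adjacent to all other nodes of $K$. Thus $y$ is free, contrary to assumption.

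In cases 1 and 2, the nodes $a,b\in K_j$ are non-adjacent and have no common child in $K_j$.

**Bounding the cost.** The empty set has cost zero, so assume $j\ge1$. By (4), $G[R]$ is complete and all its nodes have the same outside parents $K_j$. By Lemma 2, any reordering of $R$ gives a DAG equivalent to $G$, which extends to one equivalent to $\mathcal D$. Hence $R$ is an undirected clique in the CPDAG of $\mathcal D$. Taking $t$ large, $Q=\emptyset$ and $M=R$ shows that its cost is at most $h(s_0,d+1)$.

Let $\Gamma$ be the chain component containing $R$. Since $a\to c_1\leftarrow b$ is a v-structure, (G2) shows that every node of $\Gamma$ is a common child of $a$ and $b$. Therefore $K_j\cap\Gamma=\emptyset$. The edges from $K_j$ into $c_1$ are thus directed in the CPDAG. By (G2) again, every node of $K_j$ is a parent of every node of $\Gamma$.

Now let $\tau^*$ be any correction, and put $t=\max_{v\in K_j}\tau^*(v)$. Then $\tau^*\ge t$ on $\Gamma$. With $\Gamma_t=\{v\in\Gamma:\tau^*(v)=t\}$ and $Q^*=R\cap\Gamma_t$, we obtain

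$$
R=\{v\in K:\tau^*(v)>t\}\cup Q^*. \tag{5}
$$

No node of $\Gamma\setminus\Gamma_t$ is a parent of a node of $\Gamma_t$ in $\mathcal D$, since it lies in a later tier of $\tau^*$. Hence all nodes of $\Gamma_t$ have the same outside parents in $\mathcal D$. Moreover, $\mathcal D[\Gamma_t]$ has no v-structure, so each of its edges is reversed in some equivalent DAG on $\Gamma_t$. Substituting that DAG preserves equivalence to $\mathcal D$, by Lemma 2, and the result still encodes $\tau^*$. Thus $Q^*$ is an undirected clique of the tiered MPDAG, and $|Q^*|\le s(\tau^*)$.

Put $Q=Q^*\cap K_{=t}$ and $M=R\,\triangle\,(K_{>t}\cup Q)$. By (5), all nodes of $M$ are misplaced. By (4), $K$ is contained in the family of $c_1$ in $\mathcal D$, so $|M|\le k(\tau^*)$. As $|K_{=t}|\le\bar w$, the cost is at most $h(s(\tau^*),\bar w)+h(k(\tau^*),d+1)$. ∎

### A.2 Error probabilities of the test

**Lemma 4.** *Let $n\ge4d+4$, $|S\cup U|\le2d+1$, $m=|U|$ and $\varepsilon=e^{-n\lambda^2/64}$. If $L(y;U\mid S)=0$, the test (3) rejects with probability at most $(\sqrt2\,\varepsilon)^m$. If $L(y;U\mid S)\ge m\lambda^2$, it accepts with probability at most $\varepsilon^{4m}$.*

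*Proof.* Let $\nu=n-1-|S|$, so that $\nu-m\ge n/2$, and let $\vartheta=e^L-1$. Standard Gaussian regression theory gives $\widehat L=\log(1+Z_1/Z_2)$ with the following distribution. Given $\xi\sim\chi^2_\nu$, the variable $Z_1$ is noncentral $\chi^2_m$ with noncentrality $\vartheta\xi$. The variable $Z_2\sim\chi^2_{\nu-m}$ is independent of $(Z_1,\xi)$.

Put $x=m\lambda^2/8$ and $g=e^x-1$. If $L=0$, Markov's inequality and $1+g/2\ge\sqrt{1+g}$ give

$$
P(Z_1>gZ_2)\le E e^{(Z_1-gZ_2)/4}=2^{m/2}(1+g/2)^{-(\nu-m)/2}\le2^{m/2}e^{-nx/8}.
$$

This is the first claim. For the second, let $t=1/(1+2g)$. Then

$$
P(Z_1\le gZ_2)\le Ee^{t(gZ_2-Z_1)/2}\le\Big[(1-tg)\Big(1+\frac{\vartheta t}{1+t}\Big)\Big]^{-\nu/2}.
$$

Here $1-tg\ge e^{-x}$, and $1+\vartheta t/(1+t)=1+\vartheta e^{-x}/2\ge e^{-x+L/2}$. The probability is therefore at most $e^{-\nu(L-4x)/4}\le e^{-nm\lambda^2/16}$. ∎

### A.3 Distributions that are hard to distinguish

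**Lemma 5.** *There are absolute constants $r_0,c_1,C_1>0$ with the following property. Let $r\ge r_0$ be divisible by 3, let $j\ge1$ be an integer, and let $m=32^jr$ and $\lambda\le c_1/m^2$. For a set $Z$ of $m$ nodes and two further nodes $x,y$, there are a family $\mathcal F$ of at least $2^{jr}$ subsets of $Z$ of size $r$, and Gaussian distributions $P_0$ and $(P_B)_{B\in\mathcal F}$, such that:*

*(a) under $P_B$, $\rho(x,y\mid B)=0$, and every other partial correlation is at least $\lambda$ in absolute value;*

*(b) $\mathrm{KL}(P_B\,\|\,P_0)\le C_1\lambda^2$.*

*Proof.* **The family.** By Gallager [9, Chapter 2], there are $\theta\in(0,1)$ and $r_0$ such that, for each $r$ as above, some binary $r\times2r$ matrix has the following properties. It has six ones per row and three per column, and every nonzero vector in its kernel over $\mathbb F_2$ has at least $2\theta r$ nonzero entries.

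Read the rows as equations in $2r$ unknowns with values in $\mathbb F_2^j$. There are at least $2^{jr}$ solutions. Two solutions differ in at least $2\theta r$ unknowns, and these unknowns occur in at least $\theta r$ rows.

We use the conflict graph of [7]. Let $Z$ consist of all pairs of a row and an assignment to its six unknowns that satisfies it. Then $|Z|=32^jr$. Join two pairs if they give different values to a common unknown, and let $H$ be the adjacency matrix. Each row shares unknowns with at most 12 others, so the maximum degree satisfies $\Delta\le13m/r$.

Let $\mathcal F$ be the family of independent sets of size $r$. The pairs belonging to one row form a clique, so these sets correspond exactly to the solutions. Hence $|\mathcal F|\ge2^{jr}$, and

$$
|S\cap B|\le(1-\theta)r\qquad\text{for distinct }S,B\in\mathcal F. \tag{6}
$$

**The distribution $P_0$.** Put $\zeta=1/(100m)$, so that $\zeta\Delta\le0.13/r$. Let $N$ be block diagonal, with block $r(I-\zeta H)$ on $Z$ and block $\begin{pmatrix}1&-1/2\\-1/2&1\end{pmatrix}$ on $\{x,y\}$. Let $P_0$ be centred with covariance $\Sigma=\mathbf 1\mathbf 1^\top+N$.

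Thus $X_v=F+E_v$, where $F$ is standard normal and the independent noise $E$ has covariance $N$. Regressing $E_u$ and $E_v$ on $E_S=X_S-\mathbf1F$ gives the conditional covariance

$$
\Sigma_{uv\mid S}=N_{uv\mid S}+\frac{\alpha_u\alpha_v}{1+f(S)},\qquad
f(S)=\mathbf1^\top N_{SS}^{-1}\mathbf1,\quad \alpha_u=1-N_{uS}N_{SS}^{-1}\mathbf1. \tag{7}
$$

The entries of $N_{SS}^{-1}$ are nonnegative by the Neumann series, and those of $N_{uS}$ are nonpositive. Hence $\alpha_u\ge1$. Also $1+f(S)\le 2m/r+5\le3m/r$.

Suppose first that $u\ne v$ and $\{u,v\}\ne\{x,y\}$. Across blocks, $N_{uv\mid S}=0$. Within $Z$, we have $|N_{uv\mid S}|\le r(\zeta+2\zeta^2\Delta)\le r/(50m)$. So $\Sigma_{uv\mid S}\ge r/(4m)$. All variances are at most $2r$, and therefore $\rho(u,v\mid S)\ge1/(8m)$.

For the remaining pair and $S\subseteq Z$, (7) gives

$$
\Sigma_{xy\mid S}=\frac{1-f(S)}{2(1+f(S))},\qquad rf(S)=\sum_{i\ge0}\zeta^i\,\mathbf1^\top H_{SS}^i\mathbf1 .
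$$

There are four cases.

- If $S\in\mathcal F$, then $rf(S)=r$.
- If $|S|=r$ and $S\notin\mathcal F$, then $S$ contains an edge, so $rf(S)\ge r+2\zeta$.
- If $|S|>r$, then $rf(S)\ge r+1$.
- If $|S|<r$, then $rf(S)\le(r-1)/(1-\zeta\Delta)\le r-1/2$.

For $S\notin\mathcal F$ we thus have $|f(S)-1|\ge1/(50mr)$, and so $|\Sigma_{xy\mid S}|\ge1/(300mr)$. The variances of $X_x$ and $X_y$ equal 2, and $r\le m/32$. In summary, $\rho(x,y\mid S)=0$ under $P_0$ for all $S\in\mathcal F$, and every other partial correlation is at least $1/(20m^2)$ in absolute value.

**The distributions $P_B$.** Let $e_v$ denote the unit vectors. Put $\eta=4\lambda/\theta$ and $g=e_x/2+\sum_{v\in B}e_v$. Let $P_B$ be centred with covariance

$$
\Sigma^B=\Sigma+\eta\,(e_yg^\top+ge_y^\top).
$$

The matrix $\Sigma$ dominates the diagonal matrix with entries $r/2$ on $Z$ and $1/2$ on $\{x,y\}$. Hence $e_y^\top\Sigma^{-1}e_y\le2$ and $g^\top\Sigma^{-1}g\le5/2$. It follows that

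$$
\|\Sigma^{-1/2}(\Sigma^B-\Sigma)\Sigma^{-1/2}\|_F\le5\eta. \tag{8}
$$

Take $c_1=\theta/1620$. Then $5\eta\le1/2$, so $\Sigma^B$ is positive definite. Let $\mu_i$ be the eigenvalues of the matrix in (8). Since $\mu-\log(1+\mu)\le\mu^2$ for $\mu\ge-1/2$,

$$
\mathrm{KL}(P_B\,\|\,P_0)=\tfrac12\sum_i\{\mu_i-\log(1+\mu_i)\}\le200\lambda^2/\theta^2 .
$$

This proves (b).

For $S\in\mathcal F$, all coefficients in the regression of $X_x$ on $X_S$ equal $1/(2r)$, under both $P_0$ and $P_B$. Therefore

$$
\Sigma^B_{xy\mid S}=\frac\eta2\Big(1-\frac{|S\cap B|}{r}\Big).
$$

This vanishes for $S=B$. For the other $S\in\mathcal F$, (6) gives $\rho(x,y\mid S)\ge\eta\theta/4=\lambda$.

Finally, (8) gives $(1-5\eta)\Sigma\preceq\Sigma^B\preceq(1+5\eta)\Sigma$. These inequalities pass to $2\times2$ conditional covariance matrices, by monotonicity of Schur complements. Scale such a matrix to have unit diagonal under $P_0$. Its entries then change by at most $10\eta$, so the absolute partial correlation falls by at most $20\eta$. All remaining partial correlations are thus at least $1/(20m^2)-80\lambda/\theta\ge\lambda$ in absolute value. ∎

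## B Proofs

### B.1 Proof of Proposition 1

Suppose that $W$ is reachable at the start of a round. Let $y\in W^+$, and let $B$ be its Markov blanket in $\mathcal D[W]$. List $B$ so that the nodes adjacent to $y$ come first.

*Phase (I).* Every $S\supseteq B$ of size at most $d$ screens $y$, by (G3). If $S\not\supseteq B$, let $u$ be the first node of $B\setminus S$. Either $u$ is adjacent to $y$, or it has a common child with $y$ that comes earlier in the list and so lies in $S$. Thus $(y,u,S)$ is critical, and $S$ does not screen $y$. Hence $y$ is a candidate exactly when $|B|\le d$, and then $K(y)=B\cup\{y\}$.

*Phase (II).* Let $y$ be free. It is a candidate by Lemma 1(a). Consider one of its tests. If $y\in\{a,b\}$, then $a$ and $b$ are adjacent. Otherwise $y$ is in the conditioning set, and by (F2) the nodes $a,b$ are adjacent or have the common child $y$. Since $a\in W^+$, every tested triple is critical. So $y\in T$.

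Let $y$ instead be a candidate that is not free. Its children in $W$ lie in $W^+$, and $\beta\ge\kappa$. The independence of Lemma 3 is therefore tested and accepted.

Thus $T$ is the set of free nodes in $W^+$. It is nonempty, because $W^+$ contains a sink of $\mathcal D[W]$.

*Phase (III).* Delete the nodes of $T$ one at a time, in decreasing order of their numbers. By Lemma 1(c), each is free when deleted, and its neighbours at that moment are exactly the parents assigned to it. Hence $W\setminus T$ is reachable, and the argument applies to the next round.

Adding all nodes back in reverse order and using Lemma 1(b) shows that the constructed DAG is equivalent to $\mathcal D$. Phase (IV) depends only on its equivalence class, so the output is as claimed. ∎

### B.2 Proof of Proposition 2

We have $\beta\ge\kappa$, so the oracle version is correct. Its run is not random, and it examines at most $p^2$ pairs $(W,y)$. Fix one such pair, with $B$ listed as in Appendix B.1. We bound the probability that the sample version treats this pair differently. Put $\varepsilon=e^{-n\lambda^2/64}\le\delta/(4p^4)$.

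**(i) The true blanket fails to screen.** Suppose that $|B|\le d$. There are at most $p^m$ sets $U$ of size $m$. By Lemma 4, the probability of this error is at most

$$\sum_{m\ge1}(\sqrt2\,p\varepsilon)^m\le2\sqrt2\,p\varepsilon .$$

**(ii) A set $S\ne B$ with $|S|\le\min(|B|,d)$ screens.** Let $B_0$ consist of the first $\min(|B|,d+1)$ nodes of $B$. Then $U=B_0\setminus S$ is nonempty. List it as $u_1,\dots,u_m$ in the inherited order.

As in Appendix B.1, each triple $(y,u_i,S\cup\{u_1,\dots,u_{i-1}\})$ is critical; its conditioning set has at most $2d$ elements. By (2), $L(y;U\mid S)\ge m\lambda^2$. So $S$ screens with probability at most $\varepsilon^{4m}$.

Since $|S|\le|B_0|$, we have $|S\setminus B_0|\le m$. The sets $B_0\setminus S$ and $S\setminus B_0$ determine $S$, so at most $p^{2m}$ sets $S$ have a given $m$. The probability of this error is at most

$$\sum_{m\ge1}(p^2\varepsilon^4)^m\le2p^2\varepsilon^4 .$$

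If neither (i) nor (ii) occurs, phase (I) agrees with the oracle version. The last two errors concern the fixed set $K=B\cup\{y\}$, when $|B|\le d$.

**(iii) The node is not free, and the independence of Lemma 3 is rejected.** This has probability at most $\sqrt2\,\varepsilon$.

**(iv) The node is free, and some independence is accepted in phase (II).** There are at most $2p+1$ pairs $(K_{>t},K_{=t})$ and at most $(p+1)^2$ pairs $(|Q|,|M|)$. Each choice that fits the budget represents at most $e^\beta=\varepsilon^{-2}$ sets $R$. Including the unordered pair $\{a,b\}$, there are at most $3p^5\varepsilon^{-2}$ distinct tests. All concern critical triples, so each accepts with probability at most $\varepsilon^4$. This error has probability at most $3p^5\varepsilon^2$.

Summing over all pairs $(W,y)$ gives at most

$$
2\sqrt2\,p^3\varepsilon+2p^4\varepsilon^4+\sqrt2\,p^2\varepsilon+3p^7\varepsilon^2\le\delta .
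$$

If none of these errors occurs, the sample and oracle versions agree in every round, by induction. ∎

### B.3 Proof of Proposition 3

Every edge either points to a node eliminated in an earlier round than its tail, or joins two nodes of one round in the direction of the numbering. Nodes that are never eliminated count as last. Hence there is no cycle. Edges are drawn from $W$ into $W^+$, so $\sigma$ is encoded.

The sets $K(y)$ and $T$ do not depend on the numbering. It only orders groups of nodes in $T$ with a common set $K(y)$. Each group is complete, and its nodes have the same outside parents $K(y)\setminus T$. By Lemma 2, all numberings give equivalent DAGs. ∎

### B.4 Proof of Proposition 4

Throughout the class, $\kappa\le\bar w\log2+h(k,d+1)$. Also $4d+4\le8/\lambda^2$ if $c\le1$. Proposition 2 therefore gives the upper bound.

For the lower bound it suffices to treat the three terms of (1) separately. We write $\gtrsim$ for inequality up to an absolute constant, and take $c\le\min(c_1,1/2)$. In all examples, unused nodes are isolated and standard normal.

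The graph $\mathcal G_k$ determines the skeleton and the v-structures of $\mathcal D$, so non-equivalent DAGs have different targets. Suppose that $J\ge4$ distributions with different targets all have divergence at most $\alpha$ from one distribution $P_0$. As $\delta\le1/4$, Fano's inequality [20] gives

$$
n^*\alpha\ge\tfrac34\log J-\log2\ge\tfrac14\log J. \tag{9}
$$

**The term $\log(p/\delta)$.** Take the $\binom p2$ graphs with a single edge, directed in accordance with $\tau$, with unit variances and correlation $\lambda$ on that edge. Each has divergence $-\frac12\log(1-\lambda^2)\le\lambda^2$ from the standard normal distribution. By (9), $n^*\lambda^2\gtrsim\log p$.

Comparing one of these graphs with the empty graph, the Bretagnolle–Huber inequality [20] gives $2\delta\ge\frac12e^{-n^*\lambda^2}$. Together, $n^*\lambda^2\gtrsim\log(p/\delta)$.

**The graphs for the other terms.** In Lemma 5, order the nodes with $B$ first, then $x$ and $y$, and then $Z\setminus B$. Let $\mathcal D_B$ contain all forward edges except $x\to y$. Its nodes have at most $m+1$ parents. Its only ordered Markov condition is $x\perp\!\!\!\perp y\mid B$, so $P_B$ is Markov and $\lambda$-strongly faithful with respect to $\mathcal D_B$.

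The v-structures of $\mathcal D_B$ are $x\to v\leftarrow y$ for $v\in Z\setminus B$, so different sets $B$ give non-equivalent DAGs. Whenever these DAGs belong to the class, (9) yields

$$
n^*\lambda^2\gtrsim jr. \tag{10}
$$

**The term $\min(w,d)$.** Take $j=1$, and let $r$ be the largest multiple of 3 with $32r+2\le\bar w$. If $r<r_0$, then $\min(w,d)$ is bounded and the first term covers it. Otherwise, place all $m+2$ nodes in a largest tier of $\tau$. Every $\mathcal D_B$ then encodes $\tau$ and $\sigma$, and (10) gives $n^*\lambda^2\gtrsim\min(w,d)$.

**The term $k\log(ed/k)$.** Let $k\ge1$, so that $\sigma$ has one tier. Let $r$ be the largest multiple of 3 with $r\le\min\{k,(d-1)/32\}$. If $r<r_0$, then $k$ is bounded, since $k\le d$, and the first term again suffices.

Otherwise, let $j\ge1$ be maximal with $m=32^jr\le d-1$. Choose any $m+2$ nodes, and let $x,y$ be the first two according to $\tau$. In $\mathcal D_B$, order $Z\setminus B$ according to $\tau$ as well. Moving the $r\le k$ nodes of $B$ before all others gives a correction, so $\mathcal D_B$ belongs to the class.

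We have $r\gtrsim k$ and $2j\ge j+1>\log_{32}\{(d-1)/r\}$. Since $(d-1)/r\ge\max\{32,(d-1)/k\}$, it follows that $j\gtrsim\log(ed/k)$. Now apply (10). ∎

### B.5 Proof of Proposition 5

Put $l=d-1$ and $N=p-d-1$. Let $Z_1,\dots,Z_l$, $A$ and $E_0,\dots,E_N$ be independent standard normal variables. Define

$$
F=l^{-1/2}\sum_{i=1}^l Z_i,\qquad V_j=F+\sqrt l\,E_j,\qquad Y=F+E_0+2\lambda A .
$$

The nodes, in causal order, are $Z_1,\dots,Z_l,A,V_1,\dots,V_N,Y$. Each has at most $d$ parents.

**The margin.** For a total order $\sigma$, only adjacent pairs form critical triples. At $\lambda=0$, the variables $V_j$ and $Y$ are copies of $F$ with independent noise. Hence $\rho(Z_i,V_j\mid S)$ and $\rho(Z_i,Y\mid S)$ are positive for all $S$. So is $\rho(Y,V_j\mid S)$ whenever $S$ omits some $Z_i$. By continuity, these stay bounded away from zero as $\lambda\to0$. Moreover, $\rho(A,Y\mid S)\ge2\lambda/\sqrt{2+4\lambda^2}\ge\lambda$. Thus the distribution has margin $\lambda$ when $\lambda$ is small.

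Now let $\lambda\to0$ with $n$ as stated, so that $2\lambda\sqrt n\to\mu=\frac14\sqrt{l\log N}$. Consider three events.

**Event 1: $\Phi(Z_1,Z_2\mid\emptyset)>0.6$.** The statistic converges to the absolute value of a standard normal variable. The limiting probability exceeds $0.54$.

**Event 2: $\Phi(Y,A\mid\emptyset)<\Phi(Y,V_j\mid S)$ for all $j$ and all $|S|<l$.** The left side is bounded in probability and the right side diverges. The probability tends to one.

**Event 3: $\Phi(Y,A\mid S)<0.6$ for some $S=\{V_j:j\in J\}$ with $|J|=l$.** The population residual of $F+E_0$ on such a set is

$$F/2+E_0-(2\sqrt l)^{-1}\sum_{j\in J}E_j ,$$

which has variance $3/2$ and is independent of $A$. By the central limit theorem and the delta method, the statistics converge jointly over $J$ to

$$
\sqrt{2/3}\;\Big|\mu+g_0-(2\sqrt l)^{-1}\sum_{j\in J}g_j\Big|, \tag{11}
$$

where $g_0\sim\mathcal N(0,5/4)$ and $g_1,\dots,g_N\sim\mathcal N(0,1)$ are independent.

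Put $u=2(\mu+g_0)/\sqrt l=\frac12\sqrt{\log N}+2g_0/\sqrt l$. If $C$ is large, then $|u|+1\le\sqrt{\log N}$ with probability at least $0.995$. Given such a value of $g_0$, each $g_j$ lies within $l^{-1/2}$ of $u$ with probability at least $2(2\pi lN)^{-1/2}$.

The number of such $j$ is binomial with mean at least $\sqrt{2N/(\pi l)}$, which is an arbitrarily large multiple of $l$ when $C$ is large. By Chebyshev's inequality, there are at least $l$ of them with probability at least $0.995$. For a set $J$ of $l$ such indices, (11) is at most $\frac12\sqrt{2/3}<0.6$. So the lower limit of the probability of Event 3 is at least $0.99$.

**Conclusion.** For small $\lambda$, all three events hold with probability greater than $1/2$. Suppose that they hold.

If the critical value is at most $0.6$, tPC keeps the false edge $Z_1-Z_2$, since the marginal test is its only test for this pair.

Now let the critical value exceed $0.6$. If some edge $Y-V_j$ is removed before round $l$, then by Event 2 the true edge $Y-A$ was removed in round 0. Otherwise all $V_j$ are adjacent to $Y$ at the start of round $l$. By Event 3, the edge $Y-A$ is then removed in that round at the latest. In every case the skeleton is wrong. ∎
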